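\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{natbib}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\PP}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\I}{\mathbf{1}}
\newcommand{\F}{\mathcal{F}_\varepsilon}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newtheorem{algorithm}{Algorithm}
\newtheorem{condition}{Condition}
\newtheorem{definition}{Definition}

\title{The Price of an Estimated Threshold\\ for Well-Behaved Multiple Testing Procedures}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider multiple testing procedures which are well-behaved in the sense of Gandy and Hahn: they are monotonic, and their result does not change when rejected p-values are lowered or non-rejected ones are raised. This property allows a Monte Carlo algorithm to stop sampling a hypothesis once it is decided. It is lost when an estimate of the proportion of true null hypotheses is plugged into the threshold. We ask whether some other well-behaved procedure can adapt to this proportion while controlling the false discovery rate for all independent p-values. We give a local minimax answer for two-groups models whose non-null p-values lie below a known constant smaller than one, under a smoothness condition and two non-degeneracy conditions. Among $m$ hypotheses, Storey's plug-in procedure loses $O(1)$ true discoveries against the oracle threshold. Deterministic well-behaved procedures lose a number of order $m$, and the best randomised well-behaved procedures lose a number of exact order $m^{1/2}$. For the number of decisions which differ from those of the oracle, the corresponding rates are $O(m^{1/2})$, $m$ and $m^{2/3}$. The lower bounds assume neither symmetry nor a stepwise form.
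\end{abstract}

\section{Introduction}
\label{sec_intro}
Suppose that $m$ hypotheses are to be tested with a procedure
$$h:[0,1]^m\to\mathcal{P}(\{1,\ldots,m\})$$
which maps their p-values to the set of rejected indices, and that the false discovery rate (fdr) is to be controlled at a fixed level $\alpha\in(0,1)$.

If the p-values can only be simulated, the result of $h$ can be computed with the generic algorithm of \cite{GH16}, which extends \cite{GH14}. The algorithm applies $h$ to lower and to upper confidence limits of the p-values. If $h$ is \textit{well-behaved}, only the hypotheses on which the two results disagree need further samples. The usual step-up and step-down procedures are well-behaved.

In applications the threshold is often divided by an estimate of the proportion $\pi$ of true null hypotheses \citep{STS04,PC06}. The estimate depends on the p-values of non-rejected hypotheses, and the combined procedure is not well-behaved. \cite{GH16} treat the estimated threshold as a separate input with its own confidence interval. Hypotheses which have long been decided may then have to be sampled again in order to shrink that interval.

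This raises the question whether the separate input is needed. Can a single well-behaved procedure, of any form, achieve what the estimated threshold achieves? We measure a procedure by the number of true discoveries it loses against an oracle which knows the distribution of the p-values. Our setting is a small neighbourhood of a two-groups model satisfying Condition \ref{cond_model} below. There the plug-in procedure of \cite{STS04} loses $O(1)$ discoveries. The article makes three contributions, summarised in Theorem \ref{thm_main}.

First, every deterministic well-behaved procedure which controls the fdr for all independent p-values loses a number of discoveries of order $m$ somewhere in the neighbourhood (Section \ref{sec_det}).

Second, the obstruction disappears if the procedure may be drawn at random before the data are seen. We construct a randomised well-behaved procedure which controls the fdr in finite samples and loses $O(m^{1/2})$ discoveries (Section \ref{sec_absorb}).

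Third, no randomised well-behaved procedure controlling the fdr improves on this rate (Section \ref{sec_rand}). The reason is that such a procedure can only learn about large p-values by rejecting some of them.

The closest earlier work concerns so-called one-stage adaptive procedures. These are stepwise procedures with fixed nonlinear critical values \citep{FDR09,GBS09,BR09}. \cite{FDR09} derive an asymptotically optimal rejection curve for step-up-down procedures, and \cite{HJ15} give further constraints on the critical values of stepwise tests. \cite{Neuvial08} computes limiting thresholds and central limit theorems for one-stage and for plug-in procedures. These results concern procedures of a prescribed form. In contrast, a well-behaved procedure may treat hypotheses unequally and may reject a p-value while retaining a smaller one, and Section \ref{sec_absorb} shows that this freedom matters. The class itself is studied by \cite{Hahn18}, who determines its behaviour under set operations. We are not aware of earlier bounds on its power.

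Section \ref{sec_example} evaluates the results in a concrete model, and Section \ref{sec_disc} contains a discussion. Proofs are deferred to the Appendix.

We write $|\cdot|$ for the size of a set and $\triangle$ for the symmetric difference. Inequalities between vectors are coordinatewise, and $0/0=0$. The distribution function of a density $f$, $f_0$ or $f_\theta$ is denoted by $F$, $F_0$ or $F_\theta$. The letters $c$ and $C$ stand for positive constants which may change from line to line and never depend on $m$ or $h$. We write $x_m\asymp y_m$ if $cy_m\leq x_m\leq Cy_m$ for all large $m$.

\section{The setting}
\label{sec_setting}

\subsection{Well-behaved procedures}
As $\alpha$ is fixed, we omit it from the notation. We call $h$ \textit{well-behaved} if it satisfies the following condition.

\begin{condition}
\label{cond_wb}
Let $p,q\in[0,1]^m$.
\begin{enumerate}
\item If $p\geq q$, then $h(p)\subseteq h(q)$.
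\item If $q_i\leq p_i$ for all $i\in h(p)$ and $q_i\geq p_i$ for all $i\notin h(p)$, then $h(q)=h(p)$.
\end{enumerate}
\end{condition}

\cite{GH16} also require monotonicity in $\alpha$ and local constancy at the actual p-values. Our lower bounds use neither property. The procedure we construct has both, the latter outside a null set.

\begin{remark}
\normalfont
A monotonic procedure needs the second part of Condition \ref{cond_wb} if decided hypotheses are to be left alone. Suppose $q$ arises from $p$ by raising non-rejected p-values and $h(q)\neq h(p)$. With confidence intervals $[p_i,q_i]$, the set $h(p)\setminus h(q)$ of undecided hypotheses is non-empty, although all its intervals already have length zero. The same happens with the intervals $[q_i,p_i]$ if lowering rejected p-values changes the result.
\end{remark}

A \textit{randomised} procedure is a jointly measurable family $h_\omega$, where $\omega$ is a random variable independent of the hypotheses and the data. It is well-behaved if every $h_\omega$ is. Deterministic procedures are a special case, and all expectations include $\omega$.

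\begin{definition}
A procedure is valid if its fdr is at most $\alpha$ for every fixed set of true null hypotheses and all independent p-values satisfying $\PP(p_i\leq x)\leq x$, $x\in[0,1]$, for each true null hypothesis.
\end{definition}

Fix $\lambda\in(0,1)$. For $n$ p-values and $a>0$, let $\mathrm{SU}(a)$ be the step-up procedure with critical values $\min(\lambda,ak/n)$, $k=1,\ldots,n$. This is the procedure of \cite{BH95} at level $a$, restricted to p-values not exceeding $\lambda$. \textit{Storey's procedure} applies $\mathrm{SU}(a)$ to all $m$ p-values with
$$a=\frac{\alpha\,m(1-\lambda)}{1+|\{i:p_i>\lambda\}|}.$$
It is valid \citep{STS04,BR09} and monotonic, but not well-behaved. For instance, if $\alpha<\lambda=1/2$, it rejects the first hypothesis at $p=(\alpha/2,1/2)$ and nothing at $p=(\alpha/2,1)$.

\subsection{The oracle threshold}
Let $f$ be a non-increasing density on $(0,1]$ which equals a constant $\pi\in(0,1)$ on $[\lambda,1]$. In the \textit{two-groups model} $f$, the hypotheses and their p-values are generated independently. Each null hypothesis is true with probability $\pi$. Its p-value is uniform if it is true and has density $(f-\pi)/(1-\pi)$ otherwise. Put
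$$P(t)=F(t)-\pi t,\qquad Q(t)=\frac{\pi t}{F(t)},\qquad t\in[0,1].$$
Rejecting all $p_i\leq t$ yields $mP(t)$ true discoveries on average and has limiting fdr $Q(t)$. The \textit{oracle threshold} $t^\ast=t^\ast_f$ solves $Q(t^\ast)=\alpha$. It is the limiting threshold of the Benjamini-Hochberg procedure at level $\alpha/\pi$ \citep{GW02}.

The \textit{deficit} of a procedure is
$$D(h,f)=mP(t^\ast)-\E_f\,|\{i\in h(p):\text{null hypothesis $i$ is false}\}|.$$
For a threshold $t$ and $\nu\in\{0,1\}$ we also define
$$L_\nu(h,f,t)=\E_f\sum_{i\in h(p)\triangle\{j:\,p_j\leq t\}}|p_i-t|^\nu,\qquad L_\nu(h,f)=L_\nu(h,f,t^\ast_f).$$
The first expression makes sense for independent p-values from any density $f$. The quantity $L_0(h,f)$ is the expected number of decisions which differ from those of the oracle.

We work near a model $f_0$ satisfying the following condition, in which $\pi$, $P$, $Q$ and $t^\ast$ refer to $f_0$.

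\begin{condition}
\label{cond_model}
\begin{enumerate}
\item On $(0,\lambda)$, the density $f_0$ is continuously differentiable with $\sup f_0'<0$, and $Q(t)=\alpha$ has a solution $t^\ast\in(0,\lambda)$.
\item $1-\pi-P(t^\ast)>\alpha$.
\item There are $\Lambda,c>0$ such that $P(t)-\Lambda Q(t)\leq P(t^\ast)-\Lambda\alpha-c(t-t^\ast)^2$ for all $t\in[0,1]$.
\end{enumerate}
\end{condition}

The second part says that the oracle misses more than $\alpha m$ false null hypotheses, so that the non-rejected p-values matter for estimating $\pi$. The third part says that the curve of power against fdr lies strictly below its tangent at $\alpha$. Some assumption of this kind is needed to make $mP(t^\ast)$ the right benchmark, since a random threshold beats $t^\ast$ if the curve rises above the tangent \citep[see][]{NW23}.

The neighbourhood $\F$ consists of all $f=f_0+\psi$ such that $\psi$ is $\varepsilon$-Lipschitz on $[0,1]$, is constant on $[\lambda,1]$ and integrates to zero. For small $\varepsilon$, each $f\in\F$ is a two-groups model with a unique oracle threshold.

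\subsection{Rate results}
Let $\mathcal{W}_m$ be the set of valid randomised well-behaved procedures for $m$ hypotheses, and let $\mathcal{W}^{\det}_m$ be its subset of deterministic procedures.

\begin{theorem}
\label{thm_main}
Let $f_0$ satisfy Condition \ref{cond_model} and fix a sufficiently small $\varepsilon>0$. The following holds as $m\to\infty$, where all suprema are over $f\in\F$.
\begin{enumerate}
\item Storey's procedure satisfies $\sup_f D(h,f)\leq C$ and $\sup_f L_0(h,f)\leq Cm^{1/2}$.
\item $\displaystyle\inf_{h\in\mathcal{W}_m}\sup_f D(h,f)\asymp m^{1/2}$ and $\displaystyle\inf_{h\in\mathcal{W}_m}\sup_f L_0(h,f)\asymp m^{2/3}$.
\item $\displaystyle\inf_{h\in\mathcal{W}^{\det}_m}\sup_f D(h,f)\asymp m$ and $\displaystyle\inf_{h\in\mathcal{W}^{\det}_m}\sup_f L_0(h,f)\asymp m$.
\end{enumerate}
\end{theorem}

The lower bounds hold even for procedures tailored to $f_0$ and $\varepsilon$. The second part of Condition \ref{cond_model} is used only for the third statement, and its third part only for the lower bounds on $D$. The first statement serves as a benchmark. Its rate for $L_0$ agrees with the central limit theorems of \cite{Neuvial08}.

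\section{Absorbing the estimated threshold}
\label{sec_absorb}
Storey's estimate records whether each p-value exceeds $\lambda$. A well-behaved procedure may use this information for a given hypothesis if it coincides with the decision on that hypothesis. We therefore estimate $\pi$ from a small random set of hypotheses and test these at threshold $\lambda$.

\begin{algorithm}
\label{alg}
Let $\rho\in(0,1)$ and let $s$ be an integer with $1\leq s\leq\alpha\rho m/2$.
\begin{enumerate}
\item Draw a set $S\subseteq\{1,\ldots,m\}$ of size $s$ uniformly at random.
\item Let $W=|\{i\in S:p_i>\lambda\}|$ and
$\displaystyle a=\Big(\alpha-\frac{s}{\rho m}\Big)\frac{(s+1)(1-\lambda)}{W+1}.$
\item Let $R$ be the result of $\mathrm{SU}(a)$ on the $n=m-s$ hypotheses outside $S$.
\item If $|R|\geq\rho m$, return $R\cup\{i\in S:p_i\leq\lambda\}$. Otherwise return $\emptyset$.
\end{enumerate}
\end{algorithm}

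\begin{lemma}
\label{lem_valid}
Algorithm \ref{alg} is well-behaved and valid.
\end{lemma}

Given $S$, the algorithm compares the p-values with finitely many numbers which are continuous and non-decreasing in $\alpha$. The convergence theorem of \cite{GH16} therefore applies to it for almost all p-values, with a constant threshold as input.

\begin{lemma}
\label{lem_upper}
Let $f_0$ satisfy the first part of Condition \ref{cond_model}, let $\varepsilon$ be small and fix $\rho\leq F_0(t^\ast_{f_0})/4$. Uniformly in $s$ and $f\in\F$, Algorithm \ref{alg} satisfies
$$D(h,f)\leq C\Big(s+\frac ms\Big),\qquad L_0(h,f)\leq C\Big(s+\frac m{\sqrt s}\Big),$$
and Storey's procedure satisfies $D(h,f)\leq C$ and $L_0(h,f)\leq C\sqrt m$.
\end{lemma}

The first term in each bound accounts for the hypotheses in $S$, and the second for the error in estimating $\pi$. The choices $s\asymp m^{1/2}$ and $s\asymp m^{2/3}$ give the two rates in the second statement of Theorem \ref{thm_main}.

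\section{Lower bounds for well-behaved procedures}
\label{sec_lower}
In Sections \ref{sec_det} and \ref{sec_rand}, $f_0$ and $f_1$ are any two densities on $(0,1]$ which are bounded away from zero and have a bounded difference. We put $f_\theta=(1-\theta)f_0+\theta f_1$ and consider arbitrary target thresholds $t_\theta$, $\theta\in[0,1]$. For a given $\ell\in(0,1)$, let
$$K(p)=|\{i\in h(p):p_i>\ell\}|$$
be the number of large p-values which are rejected.

\subsection{Deterministic procedures obey a rejection curve}
\label{sec_det}

\begin{theorem}
\label{thm_det}
Let $0<t<\ell<1$. Suppose that $F_1\geq F_0$, with strict inequality on $[t,\ell]$, and that all $t_\theta$ lie in a compact subset of $(t,\ell)$. If $r=F_1(\ell)$ satisfies
\begin{equation}
\label{eq_curve}
t(1-r)>\frac{\alpha r}{1-\alpha},
\end{equation}
then $\sup_\theta L_1(h,f_\theta,t_\theta)\geq cm$ for all large $m$ and all $h\in\mathcal{W}^{\det}_m$.
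\end{theorem}

The idea of the proof is as follows. If $h$ rejects few large p-values along the whole path $f_\theta$, then the rejection of a typical hypothesis does not trigger the rejection of any large p-value. This yields one fixed set of at most about $rm$ hypotheses such that, once their p-values are zero, nearly every other hypothesis is tested at a threshold of at least $t$. Under \eqref{eq_curve}, the fdr of this configuration exceeds $\alpha$.

For comparison, the rejection curve of \cite{FDR09} links the threshold $t$ and the rejected proportion $r$ by $t(1-r)=\alpha r(1-t)$. It is the limit of the critical values of the valid and well-behaved step-down procedure of \cite{GBS09}. The boundary in \eqref{eq_curve} thus differs from that of an existing stepwise procedure only by the factor $(1-\alpha)(1-t)$.

\subsection{Randomised procedures learn only from their rejections}
\label{sec_rand}
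The next theorem does not require any control of the fdr.

\begin{theorem}
\label{thm_rand}
Suppose that $f_0=f_1$ on $(0,\ell]$ and $F_1\leq F_0$. Suppose that all $t_\theta$ lie in $(0,\ell)$ and that $t_\theta-t_{\theta'}\geq b(\theta'-\theta)$ for some $b>0$ and all $\theta\leq\theta'$. Then for all large $m$, every randomised well-behaved procedure satisfies
$$\sup_\theta L_\nu(h,f_\theta,t_\theta)\geq c\,m\,\big(1+\E_{f_0}K\big)^{-(\nu+1)/2},\qquad\nu\in\{0,1\}.$$
\end{theorem}

The effective sample size for the distribution above $\ell$ is therefore $\E_{f_0}K$ rather than $m$. Each of these observations is itself a wrong decision, since $L_\nu(h,f_0,t_0)\geq(\ell-t_0)^\nu\,\E_{f_0}K$. Combining the two inequalities gives
\begin{equation}
\label{eq_rate}
\sup_\theta L_\nu(h,f_\theta,t_\theta)\geq c\,m^{2/(\nu+3)}
\end{equation}
for large $m$. The target need not be the oracle threshold. For example, the limiting threshold obtained with the estimate of \cite{PC06} depends on the mean of $f_\theta$, which increases linearly along such a path.

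\subsection{Wrong decisions cost power}
The following lemma turns lower bounds on $L_1$ into lower bounds on the deficit. It does not use Condition \ref{cond_wb}.

\begin{lemma}
\label{lem_deficit}
Let $f_0$ satisfy the first and third parts of Condition \ref{cond_model} and let $\varepsilon$ be small. Then $D(h,f)\geq cL_1(h,f)-C$, uniformly over $f\in\F$ and all valid randomised procedures $h$.
\end{lemma}

\section{The bounds in a concrete model}
\label{sec_example}
Let $\pi=\lambda=1/2$ and let the non-null p-values have distribution function $(2t)^{1/3}$ on $[0,1/2]$. We verify Condition \ref{cond_model} for every $\alpha\leq0.1$.

On $(0,1/2)$ we have $f_0'\leq-4/9$, the function $Q$ increases from $0$ to $1/3$, and $P=\sqrt{Q/(2-2Q)}$. This gives the first part. The second part follows from $P(t^\ast)\leq1/\sqrt{18}<0.24$.

As a function of $Q$, the power $P$ has a negative second derivative on $(0,1/4)$ and is convex on $(1/4,1/3)$. It equals $1/2$ for $Q\geq1/3$. The value at $1/3$ of its tangent at $\alpha$ is decreasing in $\alpha\leq0.1$ and exceeds $0.54$ for $\alpha=0.1$. The tangent therefore lies strictly above the curve except at $\alpha$. Together with $Q'(t^\ast)>0$, this gives the third part.

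Table \ref{tab} lists the thresholds for $\alpha=0.1$. More than half of the gain which the oracle makes over the Benjamini-Hochberg procedure lies beyond the boundary of Theorem \ref{thm_det}. Algorithm \ref{alg} recovers all of it in the limit.

\begin{table}[ht]
\centering
\caption{Limiting thresholds and proportions of false null hypotheses rejected.\label{tab}}
\medskip
\begin{tabular}{l|l|ll}
&equation, with $r=F_0(t)$&threshold&proportion\\
\hline
Benjamini-Hochberg&$t=\alpha r$&0.017&0.32\\
Curve of \cite{FDR09}&$t(1-r)=\alpha r(1-t)$&0.023&0.36\\
Boundary in Theorem \ref{thm_det}&$t(1-r)=\alpha r/(1-\alpha)$&0.029&0.39\\
Oracle&$\pi t=\alpha r$&0.052&0.47
\end{tabular}

\medskip
Each threshold is the smallest positive solution of its equation.
\end{table}

\section{Discussion}
\label{sec_disc}
Condition \ref{cond_wb} was introduced for computational reasons, but it has a statistical price. In the models considered here, a valid deterministic procedure satisfying it cannot adapt fully to the proportion of true null hypotheses. A randomised one can, but at a slower rate than a plug-in procedure.

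We regard Algorithm \ref{alg} as a proof of attainability rather than a recommendation. Its result depends on a random draw, and it rejects some hypotheses whose p-values are far from significant. Theorems \ref{thm_det} and \ref{thm_rand} show that neither feature can be removed. For Monte Carlo testing, our results therefore support keeping a separate confidence interval for the threshold.

Three questions remain open. We have not determined the constants in Theorem \ref{thm_main}. We do not know whether \eqref{eq_curve} can be weakened to $t(1-r)>\alpha r(1-t)$, which would make the second part of Condition \ref{cond_model} unnecessary. Finally, we have not treated densities which are not flat near one, for which $\pi$ is harder to estimate.

\appendix
\section{Proofs}
We first record some consequences of the first part of Condition \ref{cond_model}. Fix an interval $U=[t_-,t_+]\subset(0,\lambda)$ with $t^\ast_{f_0}$ in its interior. Every $f\in\F$ satisfies $|f-f_0|\leq\varepsilon$. Hence the following holds uniformly over $\F$ if $\varepsilon$ is small.
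\begin{itemize}
\item The density $f$ is non-increasing with $\pi\geq c$. On $U$ it is Lipschitz, with $-C\leq f'\leq-c$ almost everywhere.
\item The function $A(t)=t/F(t)$ is strictly increasing. On $U$, its derivative $(F-tf)/F^2$ is Lipschitz and at least $c$.
\item We have $t^\ast\in[t_-+c,t_+-c]$, $P(t_-)\geq c$ and $F(t^\ast)\geq\frac34F_0(t^\ast_{f_0})$.
\end{itemize}
We also use that the empirical distribution function $\hat F$ of $n$ independent observations from any distribution $F$ satisfies $\E\sup|\hat F-F|^2\leq1/n$. This follows from the inequality $\PP(\sup|\hat F-F|>x)\leq2e^{-2nx^2}$ of \cite{Massart90}.

\subsection{Proofs of Section \ref{sec_absorb}}
Let $W$ be binomial with parameters $s$ and $w>0$. Summing the binomial probabilities gives
\begin{equation}
\label{eq_binom}
\E\frac1{W+1}=\frac{1-(1-w)^{s+1}}{(s+1)w},\qquad
\E\prod_{j=1}^k\frac1{W+j}\leq\frac1{((s+1)w)^k}.
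\end{equation}
The use of the first formula for fdr control follows \cite{STS04} and \cite{BKY06}.

\begin{proof}[Proof of Lemma \ref{lem_valid}]
1. Fix $S$. The procedure $\mathrm{SU}(a)$ satisfies Condition \ref{cond_wb} for fixed $a$, and its result increases with $a$ \citep[Lemma 3]{GH16}. Lowering p-values does not decrease $a$, so Algorithm \ref{alg} is monotonic.

Let $p$ and $q$ be as in the second part of Condition \ref{cond_wb}. If $h(p)=\emptyset$, then $q\geq p$ and thus $h(q)=\emptyset$. Otherwise, an index $i\in S$ is rejected exactly if $p_i\leq\lambda$. Hence $\{i\in S:q_i\leq\lambda\}=\{i\in S:p_i\leq\lambda\}$, and $a$ is the same for $p$ and $q$. So is $R$, by Condition \ref{cond_wb} for $\mathrm{SU}(a)$. Thus $h(q)=h(p)$.

2. Let $s_0$, $n_0$ and $V$ be the numbers of true null hypotheses in $S$, outside $S$ and in $R$. The false discovery proportion is at most $V/|R|+s/(\rho m)$.

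Condition on $S$ and $(p_i)_{i\in S}$. For $i\notin S$, let $k_i\geq1$ be the size of $R$ after replacing $p_i$ by zero. If $i\in R$, then $|R|=k_i$ and $p_i\leq ak_i/n$. As $k_i$ is independent of $p_i$, the conditional expectation of $V/|R|$ is at most $an_0/n$.

Given $S$, the count $W$ is stochastically at least binomial with parameters $s_0$ and $1-\lambda$. By \eqref{eq_binom},
$$\E\frac V{|R|}\leq\Big(\alpha-\frac s{\rho m}\Big)\,\E\frac{(s+1)n_0}{(s_0+1)n}.$$
Draw an index $j$ uniformly from outside $S$, and let $N$ be the number of true null hypotheses in $S\cup\{j\}$. The last expectation equals $\E[(s+1)\I\{j\text{ is true}\}/N]$. Given $S\cup\{j\}$, the index $j$ is uniform on this set. The expectation is therefore $\PP(N\geq1)\leq1$, and the fdr is at most $\alpha$.
\end{proof}

The next lemma is needed for Lemma \ref{lem_upper}. Its proof uses the reverse martingale argument of \cite{STS04}.

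\begin{lemma}
\label{lem_level}
Let $f_0$ and $\varepsilon$ be as in Lemma \ref{lem_upper}. Consider $n$ hypotheses from a model $f\in\F$, and put $a^\ast=\alpha/\pi$. Let $a>0$ be a square integrable function of $(\max(p_i,\lambda))_{i\leq n}$ and of variables independent of these hypotheses and their p-values. Let $h$ agree with $\mathrm{SU}(a)$ whenever the latter makes at least $nF_0(t^\ast_{f_0})/2$ rejections. Then, with $n$ in place of $m$,
$$L_0(h,f)\leq Cn\big(\E|a-a^\ast|+n^{-1/2}\big),\qquad
D(h,f)\leq Cn\big(|\E a-a^\ast|+\E(a-a^\ast)^2+n^{-1}\big).$$
\end{lemma}

\begin{proof}
Let $\hat F$ be the empirical distribution function of the p-values, and let $n\hat P(t)$ count the false null hypotheses with $p_i\leq t$. Put $M=\hat F/F$, $M_1=\hat P/P$ and
$$Y=|a-a^\ast|+\sup|\hat F-F|+\sup|\hat P-P|.$$
Both suprema have second moment at most $1/n$. For the second one, replace the null p-values by $2$ to obtain an empirical distribution function.

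The procedure $\mathrm{SU}(a)$ rejects the p-values not exceeding $\hat t=\max\{t\leq\lambda:t\leq a\hat F(t)\}$. For $t\in[t_-,\lambda]$, the inequality $t\leq a\hat F(t)$ reads $A(t)\leq aM(t)$, and $|aM(t)-a^\ast|\leq CY$. Moreover, $A(t^\ast)=a^\ast$. Hence there is $c_1>0$ such that $Y\leq c_1$ implies
$$\hat t\in U,\qquad A(\hat t)=aM(\hat t),\qquad|\hat t-t^\ast|\leq CY,\qquad|\hat F(\hat t)-F(t^\ast)|\leq CY.$$
After decreasing $c_1$, the last bound shows that $h$ agrees with $\mathrm{SU}(a)$ on this event. The number of decisions differing from those of the oracle is then $n|\hat F(\hat t)-\hat F(t^\ast)|\leq CnY$. This bound is trivial if $Y>c_1$, and the first claim follows.

Let $\tau=\max(\hat t,t_-)$, let $b=P'(t^\ast)/A'(t^\ast)$, and let $T$ be the number of true discoveries of $h$. If $Y\leq c_1$, then $T/n=P(\tau)M_1(\tau)$ and $A(\tau)=aM(\tau)$. As $P\circ A^{-1}$ has a Lipschitz derivative on $A(U)$,
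\begin{equation}
\label{eq_expand}
\Big|\frac Tn-P(t^\ast)-b(a-a^\ast)-ba^\ast(M(\tau)-1)-P(t^\ast)(M_1(\tau)-1)\Big|\leq CY^2.
\end{equation}
If $Y>c_1$, the left side is at most $C(1+Y)$, so \eqref{eq_expand} holds as well.

Let $t\leq\lambda$. Given $a$ and $(\max(p_i,t))_i$, the p-values not exceeding $t$ are independent with distribution function $F/F(t)$. Thus $M(t)$ is a martingale with mean one as $t$ decreases from $\lambda$ to $t_-$. The same holds for $M_1(t)$ in the filtration which also records which hypotheses are false. The time $\tau$ is a stopping time for both filtrations. It belongs to the finite set $\{t_-,\lambda\}\cup\{ak/n:k\leq n\}$, which is known at time $\lambda$. Optional stopping gives $\E M(\tau)=\E M_1(\tau)=1$. Taking expectations in \eqref{eq_expand} proves the second claim.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem_upper}]
Condition on $S$. In the model $f$, the count $W$ is binomial with parameters $s$ and $w=\pi(1-\lambda)\geq c$. Put $X=(s+1)w/(W+1)$. From \eqref{eq_binom} and
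$$\frac1{(W+1)^2}\leq\frac1{(W+1)(W+2)}+\frac3{(W+1)(W+2)(W+3)}$$
we obtain $|\E X-1|\leq C/s$ and $\E(X-1)^2\leq C/s$.

Algorithm \ref{alg} uses $a=a^\ast X(1-s/(\alpha\rho m))$. Thus
$$|\E a-a^\ast|\leq C(s/m+1/s),\qquad\E(a-a^\ast)^2\leq C(s^2/m^2+1/s).$$
As $n\geq m/2$, we have $\rho m\leq nF_0(t^\ast_{f_0})/2$, and Lemma \ref{lem_level} applies to the hypotheses outside $S$. The hypotheses in $S$ add at most $s$ to each of $D$ and $L_0$. This proves the bounds for Algorithm \ref{alg}.

Storey's procedure uses $a=a^\ast Xm/(m+1)$, where $X$ is formed with $s=m$. Lemma \ref{lem_level} with $n=m$ gives the remaining bounds.
\end{proof}

\subsection{Proofs of Section \ref{sec_lower}}

\begin{proof}[Proof of Theorem \ref{thm_det}]
Suppose the claim fails. Then along a sequence of values $m\to\infty$ there are $h\in\mathcal{W}^{\det}_m$ with $\sup_\theta L_1(h,f_\theta,t_\theta)=o(m)$. Choose $\eta>0$ such that all $t_\theta$ lie in $[t+2\eta,\ell-2\eta]$. We write $\PP_\theta$ and $\E_\theta$ for independent p-values with density $f_\theta$.

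(1) \textit{Individual thresholds.} Let $p^{i,x}$ be the vector $p$ with $p_i$ replaced by $x$. Put
$$T_i=\sup\{x:i\in h(p^{i,x})\},\qquad\sup\emptyset=0,$$
which does not depend on $p_i$. By monotonicity, $i$ is rejected for $x<T_i$ and is not rejected for $x>T_i$. By Condition \ref{cond_wb}, the set $h(p^{i,x})$ takes a single value $A_i^-$ for $x<T_i$ and a single value $A_i^+\subseteq A_i^-$ for $x>T_i$. If $T_i\in\{0,1\}$, only one of the two sets is defined, and we let the other equal it. Put
$$N_i=|\{j\in A_i^-\setminus A_i^+:j\neq i,\ p_j>\ell\}|.$$

If $T_i\leq t$ and $p_i\in(t,t+\eta)$, hypothesis $i$ contributes at least $\eta$ to the sum defining $L_1$. The same holds if $T_i>\ell$ and $p_i\in(\ell-\eta,\ell)$, and also if $i$ is counted in $K$. As $T_i$ is independent of $p_i$ and $f_\theta\geq c$, we have, uniformly in $\theta$,
\begin{equation}
\label{eq_small}
\sum_i\PP_\theta(T_i\notin(t,\ell])=o(m),\qquad k(\theta):=\E_\theta K=o(m).
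\end{equation}

(2) \textit{Few hypotheses trigger the rejection of a large p-value.} Let $\psi=f_1-f_0$ and $\Psi=F_1-F_0$. The function $k$ is a polynomial. Differentiating the product density, as in the formula of \cite{Russo81}, gives
$$k'(\theta)=\sum_i\E_\theta\int_0^1K(p^{i,x})\psi(x)\,dx.$$
For $x\neq T_i$, the value $K(p^{i,x})$ equals $N_i\I\{x<T_i\}+\I\{\ell<x<T_i\}$ plus a term not depending on $x$. Since $\int\psi=0$ and $|\psi|\leq Cf_\theta$,
$$k'(\theta)\geq\sum_i\E_\theta[N_i\Psi(T_i)]-C\sum_i\PP_\theta(\ell<p_i<T_i)=\sum_i\E_\theta[N_i\Psi(T_i)]-Ck(\theta).$$
By the mean value theorem, some $\theta=\theta_m$ satisfies $k'(\theta)=k(1)-k(0)=o(m)$. Call $i$ \textit{good} if $T_i\in(t,\ell]$ and $N_i=0$. We have $\Psi\geq0$ everywhere and $\Psi\geq c$ on $[t,\ell]$. Together with \eqref{eq_small}, this shows that under $\PP_{\theta_m}$ the expected number of indices which are not good is $o(m)$.

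(3) \textit{A fixed configuration.} Recall that $F_\theta(\ell)\leq r$. By the inequalities of Markov and Chebyshev, we can fix for each $m$ a vector $p$ such that all but $o(m)$ indices are good, $K(p)=o(m)$, and at most $rm+o(m)$ entries are at most $\ell$. Let
$$Z=h(p)\cup\{j:p_j\leq\ell\},$$
and let $I$ be the set of good indices outside $Z$. Then $|Z|\leq rm+o(m)$ and $|I|\geq(1-r)m-o(m)$.

Let $i\in I$. As $p_i>\ell\geq T_i$, we have $h(p)=A_i^+$. As $t<T_i$ and $N_i=0$,
$$i\in h(p^{i,t})=A_i^-\subseteq Z\cup\{i\}.$$
Raising all entries of $p^{i,t}$ outside $Z\cup\{i\}$ to one therefore leaves the result unchanged. By monotonicity, $i\in h(q)$ for every vector $q$ which vanishes on $Z$ and has $q_i\leq t$.

(4) \textit{The fdr is violated.} Let the hypotheses in $Z$ be false with p-value zero. Let all others be true with independent uniform p-values. By (3), the number of false rejections is at least a binomial variable $B$ with parameters $|I|$ and $t$. There are at most $|Z|$ true discoveries, so the fdr is at least $\E[B/(B+|Z|)]$. The lower limit of this expectation is at least
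$$\frac{t(1-r)}{t(1-r)+r},$$
which exceeds $\alpha$ by \eqref{eq_curve}. This contradicts the validity of $h$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm_rand}]
(1) \textit{A coupling.} Let $U_1,\ldots,U_m$ be independent and uniform, and put $X_i=F_0^{-1}(U_i)$ and $Y_i=F_1^{-1}(U_i)$. Then $X_i\leq Y_i$, with equality whenever $X_i\leq\ell$. Let $B_1,\ldots,B_m$ be independent Bernoulli variables with mean $\theta$, independent of $(\omega,U_1,\ldots,U_m)$. Set $p_i=Y_i$ if $B_i=1$ and $p_i=X_i$ otherwise. The $p_i$ are independent with density $f_\theta$. The set
$$J=\{i\in h_\omega(X):X_i>\ell\}$$
does not depend on the $B_i$, and $\E|J|=\E_{f_0}K=:k$.

As $p\geq X$, we have $h_\omega(p)\subseteq h_\omega(X)$. Replacing all $p_i$ with $i\notin h_\omega(X)$ by one therefore does not change $h_\omega(p)$. For $i\in h_\omega(X)\setminus J$ we have $p_i=X_i$. Consequently, $h_\omega(p)$ is a function of
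$$O=\big(\omega,\,U_1,\ldots,U_m,\,(B_i)_{i\in J}\big).$$
So are the values $\min(p_i,\ell)=\min(X_i,\ell)$.

(2) \textit{Two models which cannot be told apart.} We use the two-point method \citep[Chapter 2]{Tsybakov09}. Let $\delta=(1+k)^{-1/2}/4$, $\theta=1/2$ and $\theta'=1/2+\delta$. The Kullback-Leibler divergence of the Bernoulli distribution with mean $\theta'$ from the one with mean $\theta$ is at most $4\delta^2$. Conditioning on $(\omega,U_1,\ldots,U_m)$ shows that the divergence between the two distributions of $O$ is at most $4\delta^2k\leq1/4$. By Pinsker's inequality, their total variation distance is less than $1/2$.

Put $\Delta=t_\theta-t_{\theta'}\geq b\delta$, and let $I\subset(0,\ell)$ be the middle third of $[t_{\theta'},t_\theta]$. Let $N$ be the number of p-values in $I$, and let $E$ be the event that at least $N/2$ of them are rejected. By (1), $E$ is determined by $O$. Hence
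$$\PP_{\theta'}(E)+\PP_\theta(E^c)\geq1/2.$$
In both models, $N$ is binomial with the same mean $\mu\geq cm\delta$. Since $k\leq m$, we have $\mu\geq c\sqrt m$. For large $m$, Chebyshev's inequality thus gives $\PP(N<\mu/2)\leq1/8$.

A rejected p-value in $I$ contributes at least $(\Delta/3)^\nu$ to the loss for the target $t_{\theta'}$. A non-rejected one contributes at least as much for the target $t_\theta$. Therefore
$$L_\nu(h,f_{\theta'},t_{\theta'})+L_\nu(h,f_\theta,t_\theta)\geq\Big(\frac12-\frac28\Big)\frac\mu4\Big(\frac\Delta3\Big)^\nu\geq cm\delta^{\nu+1},$$
which is the claim.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem_deficit}]
(1) \textit{The tangent condition holds on $\F$.} For $f\in\F$, put $\Lambda=P'(t^\ast)/Q'(t^\ast)>0$ and $\Gamma=P-\Lambda Q$. For $f_0$, this $\Lambda$ is the constant in Condition \ref{cond_model}, and $\Gamma''$ is continuous and negative at $t^\ast_{f_0}$. On $U$, the derivative $\Gamma'$ is Lipschitz, and $\Gamma''$ is almost everywhere a continuous function of $(t,F,f,f',\pi,\Lambda)$. So for small $\varepsilon$ we have $\Gamma''\leq-c$ almost everywhere on a fixed interval around $t^\ast_{f_0}$, and $\Gamma'(t^\ast)=0$. Moreover, $\Gamma$ converges uniformly on $[0,1]$ to its counterpart for $f_0$ as $\varepsilon\to0$, because $F(t)/t\geq1$ and $|F(t)-F_0(t)|\leq\varepsilon t$. Hence, uniformly over $\F$,
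\begin{equation}
\label{eq_tangent}
\Gamma(t^\ast)-\Gamma(t)\geq c(t-t^\ast)^2,\qquad t\in[0,1].
\end{equation}
Taking $t=0$ gives $\Gamma(t^\ast)\geq2r_0$ for a constant $r_0>0$.

(2) \textit{A Lagrangian bound.} Let $\phi=\pi/f$ be the local false discovery rate. It is non-decreasing with values in $[0,1]$. Together with the bounds on $f'$ on $U$, this yields
\begin{equation}
\label{eq_phi}
c|x-t^\ast|\leq|\phi(x)-\phi(t^\ast)|\leq C|x-t^\ast|,\qquad x\in(0,1].
\end{equation}
Write $R=h(p)$, $r=|R|/m$ and $v=m^{-1}\sum_{i\in R}\phi(p_i)$. Conditioning on $p$ and $\omega$ shows that the expected number of true discoveries is $m\E(r-v)$ and that the fdr is $\E(v/r)$. Conditioning on which hypotheses are true shows that the fdr is at most $\alpha$. Therefore
$$D(h,f)\geq m\,\E G,\qquad G=\Gamma(t^\ast)-(r-v)+\Lambda v/r.$$

For $x\in(0,1]$, define $u_x=(\phi(x)-\phi)_+$ and
$$\xi(x)=\int u_x\,d(\hat F-F),\qquad
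\Delta(x)=\frac1m\sum_{i\in R\triangle\{j:\,p_j\leq x\}}|\phi(p_i)-\phi(x)|\in[0,1].$$
A term by term comparison gives $\Delta(x)=v-\phi(x)r+\int u_x\,d\hat F$. As $\int u_x\,dF=\phi(x)F(x)-\pi x$,
\begin{equation}
\label{eq_delta}
\Delta(x)=v-\pi x-\phi(x)(r-F(x))+\xi(x).
\end{equation}
Let $d=\sup|\hat F-F|$. The functions $u_x$ and $u_x-u_{t^\ast}$ are monotonic, with total variation at most $1$ and at most $|\phi(x)-\phi(t^\ast)|$, respectively. Integration by parts gives
\begin{equation}
\label{eq_xi}
|\xi(x)|\leq d,\qquad|\xi(x)-\xi(t^\ast)|\leq Cd|x-t^\ast|.
\end{equation}

(3) \textit{A pointwise inequality.} Let $\beta=1+\Lambda/F(t^\ast)$. We show that for a small constant $\eta\in(0,1]$,
\begin{equation}
\label{eq_point}
G\geq\eta\Delta(t^\ast)-\beta\xi(t^\ast)-Cd^2.
\end{equation}
If $r<r_0$, then $G\geq r_0$. As $\beta d\leq r_0/2+Cd^2$, inequality \eqref{eq_point} holds for $\eta\leq r_0/2$.

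If $r\geq r_0$, put $t=F^{-1}(r)$. Then $t\geq c$, so $f$ is bounded between $t$ and $t^\ast$. By \eqref{eq_tangent}, \eqref{eq_delta} and \eqref{eq_xi},
\begin{align*}
G&=\Gamma(t^\ast)-\Gamma(t)+(1+\Lambda/r)(\Delta(t)-\xi(t))\\
&\geq c(t-t^\ast)^2+\Delta(t)-\beta\xi(t^\ast)-Cd|t-t^\ast|.
\end{align*}
Using \eqref{eq_phi} as well,
\begin{align*}
\Delta(t^\ast)&=\Delta(t)+\xi(t^\ast)-\xi(t)+\int_{t^\ast}^t(\phi-\phi(t^\ast))\,dF\\
&\leq\Delta(t)+Cd|t-t^\ast|+C(t-t^\ast)^2.
\end{align*}
For small $\eta$, these two bounds give
$$G-\eta\Delta(t^\ast)+\beta\xi(t^\ast)\geq c(t-t^\ast)^2-Cd|t-t^\ast|\geq-Cd^2,$$
which proves \eqref{eq_point}.

Finally, $\E\xi(t^\ast)=0$ and $\E d^2\leq1/m$, and \eqref{eq_phi} gives $m\E\Delta(t^\ast)\geq cL_1(h,f)$. The lemma follows by taking expectations in \eqref{eq_point}.
\end{proof}

\subsection{Proof of Theorem \ref{thm_main}}
\begin{proof}
Lemma \ref{lem_upper} contains the first statement. The upper bounds in the second statement follow from Lemmas \ref{lem_valid} and \ref{lem_upper} with $s=\lceil m^{1/2}\rceil$ and $s=\lceil m^{2/3}\rceil$. The upper bounds in the third statement hold for the procedure which rejects nothing. For the lower bounds, let $\pi$ and $t^\ast$ refer to $f_0$, and let $t_\theta$ be the oracle threshold of $f_\theta$.

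For the second statement, fix $\ell\in(t^\ast,\lambda)$. Choose a continuous piecewise linear $\psi$ with integral zero which vanishes on $[0,\ell]$, is first negative and then positive on $(\ell,1]$, and is constant on $[\lambda,1]$. Scale it so that $f_1=f_0+\psi\in\F$. Then $F_1\leq F_0$, with equality on $[0,\ell]$. The thresholds $t_\theta\leq t^\ast$ solve
$$\frac{t_\theta}{F_0(t_\theta)}=\frac\alpha{\pi+\theta\psi(1)}.$$
The function $t/F_0(t)$ is increasing and Lipschitz on $U$, and $\psi(1)>0$. The assumptions of Theorem \ref{thm_rand} therefore hold. By \eqref{eq_rate}, $\sup_fL_0(h,f)\geq cm^{2/3}$ and $\sup_fL_1(h,f)\geq cm^{1/2}$. Lemma \ref{lem_deficit} gives the bound on $D$.

For the third statement, write $r^\ast=F_0(t^\ast)$, so that $\pi t^\ast=\alpha r^\ast$ and $P(t^\ast)=(1-\alpha)r^\ast$. The second part of Condition \ref{cond_model} reads $(1-\alpha)(1-r^\ast)>\pi$, or equivalently
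$$t^\ast(1-r^\ast)>\frac{\alpha r^\ast}{1-\alpha}.$$
Choose $t<t^\ast<\ell$ so close to $t^\ast$ that \eqref{eq_curve} holds with $r=F_0(\ell)$. Let
$$f_1(x)=f_0(x)+\varepsilon'\big((\lambda-x)_+-\lambda^2/2\big),\qquad0<\varepsilon'\leq\varepsilon.$$
Then $f_1\in\F$ and $F_1>F_0$ on $(0,1)$. For small $\varepsilon'$, inequality \eqref{eq_curve} holds with $r=F_1(\ell)$, and all $t_\theta$ lie in a compact subset of $(t,\ell)$. Theorem \ref{thm_det} gives $\sup_fL_1(h,f)\geq cm$. Both lower bounds now follow, from $L_0\geq L_1$ and from Lemma \ref{lem_deficit}.
\end{proof}

\end{document}
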